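\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\UCP}{\mathrm{UCP}}

\title{A short proof of the size gap for formulas irredundant with respect to unit clause propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{center}\textbf{Abstract}\end{center}
\bigskip
\small
Savick\'y proved that a CNF formula of $n$ variables which is irredundant
with respect to unit clause propagation can be $\Omega(n/\ln n)$ times
larger than another formula with the same propagation. We give a short
deterministic proof of his theorem. It also improves the factor to
$\Omega(n^2)$, which matches the known upper bound $n^2$ up to a constant.
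Our formulas are neither prime nor propagation complete, and they do not
represent the symmetric Horn function of the original example. For that
function, we recover the original bound by a separate short probabilistic
argument.
\end{abstract}

\section{Introduction}

A clause may follow from the rest of a CNF formula and still be worth
keeping, because it lets unit clause propagation (UCP) derive more. The
notions suited to this situation were studied by Savick\'y \cite{Sav23}.
Formulas are \emph{ucp-equivalent} when UCP gives the same outcome on them
from every partial assignment, and a formula is \emph{ucp-irredundant} when
the deletion of any one clause changes some outcome. How far from the
minimum size can a ucp-irredundant formula be?

For a first example, take the path of implications
$y_0 \to y_1 \to \cdots \to y_r$. We can make it strongly connected by
adding the single implication $y_r \to y_0$, or by adding the $r$
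implications $y_j \to y_{j-1}$. The two resulting formulas are
ucp-equivalent and both are ucp-irredundant. The added parts differ in size
by a factor of $r$. The whole formulas differ by a factor of less than $2$,
since both have to contain the path.

In general, the ratio is at most $n^2$ for formulas of $n$ variables.
Ku\v{c}era and Savick\'y \cite{KS20} proved this for propagation complete
formulas, in analogy with a theorem of Hammer and Kogan \cite{HK93} on Horn
formulas, and \cite{Sav23} extends the bound to all formulas. The main
theorem of \cite{Sav23} shows that the ratio can be $\Omega(n/\ln n)$. Its
proof takes the union of five randomly permuted copies of a covering system
and establishes the connectivity of almost all of certain associated graphs,
using the LYM inequality and entropy estimates. Inserting the later bounds
on covering numbers \cite{Pik25,GKPW26} into that theorem gives $\Omega(n)$.
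The paper \cite{Sav23} asks whether the probabilistic method can be avoided
by using other functions, and whether the upper bound can be improved.

We prove the theorem by modifying the path example in two ways. First, we
let the path end in $r$ branches which can all be closed by one clause,
while the stepwise way back needs $r$ clauses for each branch. Second, we
use the same path many times under different side conditions, so that its
own size becomes negligible. The verification consists of checking which
clauses can propagate. It uses no randomness and no construction of a
covering system, and the ratio obtained is $\Omega(n^2)$.

The example in \cite{Sav23} has a feature which is not part of the statement
of the theorem: it consists of prime implicates of a symmetric definite Horn
function. So that nothing is lost, we also give a short proof of the original
bound for this example. The two proofs are independent of each other, and
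either one establishes the theorem.

Sections~\ref{sec:prelim} and~\ref{sec:ucp} fix the terminology and
Section~\ref{sec:results} states the results. The deterministic proof
occupies Sections~\ref{sec:replace} and~\ref{sec:proof}. The symmetric
function is treated in Section~\ref{sec:symmetric}, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{CNF formulas}

We regard a clause as a set of literals on distinct variables and a formula
as a set of clauses. The \emph{size} $|\phi|$ counts the clauses of $\phi$.
For a set $B$ of variables and a variable $y \notin B$, we write $B \to y$
for the definite Horn clause $y \vee \bigvee_{x \in B} \neg x$, with
\emph{body} $B$ and \emph{head} $y$.

Under a partial assignment, a clause is \emph{falsified} if all its literals
are false. It is \emph{active} if none of its literals is true and at most
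one is unassigned. In particular, falsified clauses are active.

Given a formula $\phi$ and a partial assignment $\alpha$, UCP repeatedly
picks an active clause of $\phi$. If the clause is falsified, UCP stops with
a contradiction. Otherwise it makes the unassigned literal of the clause
true. The outcome $\UCP(\phi \wedge \alpha)$ is either the contradiction or
the partial assignment reached when no clause is active.

Two further terms appear only in comments. A formula is \emph{prime} if it
implies no proper subset of any of its clauses. It is \emph{propagation
complete} \cite{BMS12} if, for every $\alpha$, UCP reaches a contradiction
when $\phi \wedge \alpha$ is unsatisfiable and finds all implied literals
otherwise.

\subsection{Covering numbers}

For $1 \le k < n$, the number $C(n,k+1,k)$ is the least number of
$(k+1)$-subsets of an $n$-set, called \emph{blocks}, such that each
$k$-subset lies in a block. A block has $k+1$ subsets of size $k$, so
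\begin{equation} \label{eq:trivial}
\binom{n}{k} \le (k+1)\, C(n,k+1,k) \;.
\end{equation}
In the other direction, Erd\H{o}s and Spencer \cite[Theorem 13.4]{ES74}
proved, for $2 \le k < n$, that
\begin{equation} \label{eq:ES}
(k+1)\, C(n,k+1,k) \le (1+\ln(k+1)) \binom{n}{k} \;.
\end{equation}
This is the source of the logarithm in Theorem~\ref{thm:main}. Our
deterministic proof bounds the size of the formulas without it.

\section{Ucp-equivalence and ucp-irredundancy}
\label{sec:ucp}

\begin{definition}[\cite{Sav23}]
We call $\phi_1$ and $\phi_2$ \emph{ucp-equivalent} when
$\UCP(\phi_1 \wedge \alpha) = \UCP(\phi_2 \wedge \alpha)$ holds for all
partial assignments $\alpha$. We call $\phi$ \emph{ucp-irredundant} when it
is ucp-equivalent to $\phi \setminus \{C\}$ for no $C \in \phi$.
\end{definition}

A partial assignment is \emph{closed} for $\phi$ if no clause of $\phi$ is
active under it. It is a \emph{witness} for a clause $C \in \phi$ if $C$ is
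the only active clause of $\phi$. The following observation appears in
\cite{Sav23} in the language of dual rail encodings and of the absorbed
clauses of \cite{BMS12}.

\begin{lemma} \label{lem:closed}
Two formulas are ucp-equivalent if and only if they have the same closed
assignments. A formula is ucp-irredundant if and only if each of its clauses
has a witness.
\end{lemma}

\begin{proof}
An assignment $\alpha$ is closed exactly when
$\UCP(\phi \wedge \alpha) = \alpha$, so UCP determines the closed
assignments. Conversely, a closed extension of $\alpha$ contains, by
induction, every literal derived from $\alpha$, and its existence excludes a
contradiction. If no contradiction is reached, the outcome is itself closed.
Thus $\UCP(\phi \wedge \alpha)$ is the least closed extension of $\alpha$, or
the contradiction if there is no closed extension. This proves the first
claim. The second follows, because the witnesses for $C$ are the assignments
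closed for $\phi \setminus \{C\}$ and not for $\phi$.
\end{proof}

\section{The results}
\label{sec:results}

Our aim is the following theorem.

\begin{theorem}[{Savick\'y \cite[Theorem 4.1]{Sav23}}] \label{thm:main}
Let $n$ be sufficiently large and let $k = n/2 + O(1)$ be an integer. Some
ucp-irredundant formula $\phi^\ell$ of $n$ variables and a smallest formula
$\phi^*$ ucp-equivalent to it satisfy
\begin{align*}
|\phi^\ell| &= (k+1)\binom{n-1}{k} = \Theta(n)\binom{n}{k} \;, \\
|\phi^*| &\le 6(k+1)\,C(n,k+1,k) = O(\ln n)\binom{n}{k} \;.
\end{align*}
Hence $|\phi^\ell|/|\phi^*| = \Omega(n/\ln n)$.
\end{theorem}

We derive it from a stronger statement, in which the size of the
irredundant formula can be prescribed within a wide range.

\begin{theorem} \label{thm:quadratic}
For all sufficiently large $n$ and all integers $N$ with
$n^4 \le N \le n2^n$, there is a ucp-irredundant formula of $n$ variables
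and of size exactly $N$ which is ucp-equivalent to a formula of size at most
$37N/n^2$.
\end{theorem}

The simplest instance of the construction is a definite Horn formula of
cubic size.

\begin{proposition} \label{prop:horn}
For every $n \ge 4$, there is a ucp-irredundant definite Horn formula of $n$
variables and of size at least $\lfloor (n-1)/3 \rfloor^3$ which is
ucp-equivalent to a definite Horn formula of size $n+1$.
\end{proposition}

Finally, let $X = \{x_1,\ldots,x_n\}$ and let $\Psi_{n,k}$ consist of all
clauses $B \to y$ on $X$ with $|B| = k$. This formula represents the
symmetric function used in \cite{Sav23}. The next proposition shows that
Theorem~\ref{thm:main} holds with formulas for this function. It is proved
in \cite{Sav23} for large $n$ and $k = n/2+O(1)$.

\begin{proposition} \label{prop:symmetric}
If $1 \le k \le 2n/3$, then $\Psi_{n,k}$ is ucp-equivalent both to a
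ucp-irredundant subformula of size $(k+1)\binom{n-1}{k}$ and to a subformula
of size at most $6(k+1)\,C(n,k+1,k)$.
\end{proposition}

\section{Replacing one clause by many}
\label{sec:replace}

Fix $r \ge 1$ and take the $2r+1$ variables $y_0,\ldots,y_r$ and
$z_1,\ldots,z_r$. Put $Z = \{z_1,\ldots,z_r\}$ and
$Z_i = Z \setminus \{z_i\}$.

\begin{definition}
With $i$ and $j$ ranging over $1,\ldots,r$, let $\gamma$ consist of the
$2r+2$ clauses
\[
\text{\textup{(a)} } y_{j-1} \to y_j, \qquad
\text{\textup{(b)} } y_r \to z_i, \qquad
\text{\textup{(c)} } Z \to y_r, \qquad
\text{\textup{(d)} } Z \cup \{y_r\} \to y_0 .
\]
Further, let
\[
K = (Z \to y_0), \qquad D_{ij} = (Z_i \cup \{y_j\} \to y_{j-1}) \;.
\]
\end{definition}

To see the purpose of these clauses, set $y_0$ to $0$ and all of $Z_i$ to
$1$. Then $\gamma$ implies $z_i = 0$, but UCP on $\gamma$ does not find this.
The clause $K$ finds it in one step, whatever $i$ is. The clauses
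$D_{i1},\ldots,D_{ir}$ instead move the zero along the path up to $y_r$,
after which (c) applies. The next lemma says that, in the presence of
$\gamma$, the two options have exactly the same effect.

\begin{lemma} \label{lem:same}
Under an assignment closed for $\gamma$, none of the clauses $K$ and
$D_{ij}$ is falsified, and $K$ is active if and only if some $D_{ij}$ is
active.
\end{lemma}

\begin{proof}
If all of $Z$ is $1$, then (c), (d) and (a) force all the variables to be
$1$, so $K$ and all $D_{ij}$ are satisfied. Assume that not all of $Z$ is
$1$. By (a) and (b), none of $y_0,\ldots,y_r$ is $1$. Hence neither $K$ nor
any $D_{ij}$ is falsified.

If $K$ is active, then some $z_i$ is unassigned, all of $Z_i$ is $1$, and
$y_0 = 0$. By (c), $y_r$ is not $0$. For the least $j$ such that $y_j$ is
not $0$, the clause $D_{ij}$ is active.

If $D_{ij}$ is active, then $y_j$ is unassigned, all of $Z_i$ is $1$, and
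$y_{j-1} = 0$. Zeros propagate backwards along (a) and (b). Therefore
$y_0 = 0$, and $z_i$ is not $0$ because $y_j$ is not. So $K$ is active.
\end{proof}

\begin{lemma} \label{lem:witness}
Each clause of $\gamma$ has a witness in $\gamma$. For all $i,j$, there is
an assignment $\beta_{ij}$ closed for $\gamma$ under which $D_{ij}$ is active
and no other $D_{gh}$ is.
\end{lemma}

\begin{proof}
A variable $v \ne y_r$ is the head of exactly one clause of $\gamma$, and
the total assignment whose only zero is $v$ is a witness for this clause.
For $y_{r-1} \to y_r$ and for (c), use the total assignments whose sets of
zeros are $Z \cup \{y_r\}$ and $\{y_0,\ldots,y_r\}$, respectively.

Let $\beta_{ij}$ set $y_0,\ldots,y_{j-1}$ to $0$ and $Z_i$ to $1$, leaving
$y_j,\ldots,y_r$ and $z_i$ unassigned. Each clause of $\gamma$ is then
satisfied or has two unassigned variables, and $D_{ij}$ is active. The
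clause $D_{gh}$ is satisfied if $h<j$. It contains the unassigned variables
$y_{h-1},y_h$ if $h>j$, and the unassigned variables $y_j,z_i$ if $h=j$ and
$g \ne i$.
\end{proof}

We now make this replacement many times over a single copy of $\gamma$.
Repeating a part of a formula with the help of extra variables is a known
device in Horn minimization, see for example \cite{HK11}. Singling out one
of a family of incomparable clauses by falsifying it is used in \cite{KS20}.

\begin{proposition} \label{prop:replace}
Let $\psi$ be a satisfiable formula sharing no variable with $\gamma$, in
which no clause is contained in another. For $\chi \subseteq \psi$, let
\[
\Phi_\chi = \gamma
\;\cup\; \{C \vee D_{ij} \mid C \in \chi,\ 1 \le i,j \le r\}
\;\cup\; \{C \vee K \mid C \in \psi \setminus \chi\} \;.
\]
The formulas $\Phi_\chi$ are ucp-irredundant and pairwise ucp-equivalent,
and
\begin{equation} \label{eq:size}
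|\Phi_\chi| = 2r+2 + r^2|\chi| + |\psi \setminus \chi| \;.
\end{equation}
\end{proposition}

\begin{proof}
The listed clauses are distinct, which gives (\ref{eq:size}). For the other
claims we use Lemma~\ref{lem:closed}.

Consider an assignment closed for $\gamma$, and let $E$ be one of the
clauses $K$ and $D_{ij}$. By Lemma~\ref{lem:same}, $E$ is not falsified, so
$C \vee E$ is active exactly when $C$ is falsified and $E$ is active. By the
same lemma, $\Phi_\chi$ therefore has an active clause exactly when some
$C \in \psi$ is falsified and $K$ is active. This condition does not involve
$\chi$, so all $\Phi_\chi$ have the same closed assignments.

For a witness of $C \vee D_{ij}$, extend $\beta_{ij}$ by falsifying the
literals of $C$ and assigning nothing else. No other clause of $\psi$ is
falsified, so $C \vee D_{ij}$ is the only active clause. For $C \vee K$, do
the same with $\beta_{11}$, under which $K$ is active. For a clause of
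$\gamma$, extend its witness in $\gamma$ by a satisfying assignment of
$\psi$.
\end{proof}

\section{Proof of the main results}
\label{sec:proof}

It remains to choose $r$ and a formula $\psi$ on $p = n-2r-1$ further
variables $x_1,\ldots,x_p$.

\begin{proof}[Proof of Proposition~\ref{prop:horn}]
Let $r = \lfloor (n-1)/3 \rfloor$ and let $\psi$ consist of the $p \ge r$
unit clauses $\neg x_1,\ldots,\neg x_p$. The formulas $\Phi_\psi$ and
$\Phi_\emptyset$ of Proposition~\ref{prop:replace} are definite Horn, with
$|\Phi_\psi| \ge r^3$ and $|\Phi_\emptyset| = n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Let $r = \lfloor n/6 \rfloor$ and write $N-(2r+2) = ar^2+b$ with integers
$a$ and $0 \le b < r^2$. Among the $3^{p-1}$ clauses on $x_1,\ldots,x_p$
containing $\neg x_1$, at least $3^{p-1}/p$ have the same length. Since
$p \ge 2n/3-1$ and $3^{2/3} > 2$, this number exceeds $n2^n \ge a+b$ for
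large $n$. Let $\psi$ consist of $a+b$ of these clauses of equal length. As
$a \ge p$, they can be chosen so that every variable occurs. Clearly $\psi$
satisfies the assumptions of Proposition~\ref{prop:replace}. For any
$\chi \subseteq \psi$ of size $a$, we get $|\Phi_\chi| = N$ and, using
$N \ge n^4$,
\[
|\Phi_\emptyset| = 2r+2+a+b \le \frac{N}{r^2} + (r+1)^2
\le \Bigl(36+\frac{1}{36}+o(1)\Bigr)\frac{N}{n^2} \le \frac{37N}{n^2} \;.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number $N = (k+1)\binom{n-1}{k} = \frac{(k+1)(n-k)}{n}\binom{n}{k}$ is
$\Theta(n)\binom{n}{k}$ and satisfies
$n^4 \le N \le n\binom{n}{k} \le n2^n$ for large $n$. Let $\phi^\ell$ be the
formula of size $N$ from Theorem~\ref{thm:quadratic}. By (\ref{eq:trivial}),
\[
|\phi^*| \le \frac{37}{n}\binom{n}{k} \le \binom{n}{k}
\le (k+1)\,C(n,k+1,k) \;,
\]
and $|\phi^\ell|/|\phi^*| \ge n^2/37$.
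\end{proof}

\section{The symmetric function}
\label{sec:symmetric}

The proof of Theorem~\ref{thm:main} is complete. This section proves
Proposition~\ref{prop:symmetric}, which together with (\ref{eq:ES}) gives
the theorem again, now for the original function.

A \emph{cut} is an ordered partition $(A,S,T)$ of $X$ with $|A| = k-1$ and
with $S$ and $T$ non-empty. A formula \emph{crosses} the cut if it contains
a clause $A \cup \{x\} \to y$ with $x \in S$ and $y \in T$. The following
lemma is one direction of the strong connectivity criterion of \cite{Sav23},
stated in terms of cuts.

\begin{lemma} \label{lem:cuts}
If $\phi \subseteq \Psi_{n,k}$ crosses every cut, then $\phi$ is
ucp-equivalent to $\Psi_{n,k}$.
\end{lemma}

\begin{proof}
Suppose a clause $B \to y$ of $\Psi_{n,k}$ is active under some assignment.
By Lemma~\ref{lem:closed}, it suffices to find an active clause in $\phi$.
The set $P$ of variables with value $1$ satisfies $|P| \ge k-1$ and
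$y \notin P$. If $|P| \ge k$, take a cut with $A \cup S = P$. If
$|P| = k-1$, then a variable of $B$ is unassigned and $y=0$. In this case,
let $A = P$, let $S$ be the set of unassigned variables, and let $T$ be the
set of zeros. In both cases, any clause crossing the cut is active.
\end{proof}

The large formula below and its witnesses are those of \cite{Sav23}. So is
the idea of permuting a covering at random and then repairing the failures.
The change is that each head gets its own permutation and each body gets a
random head, so that the probability of missing a cut is a product. This
imitates the random $2$-in, $2$-out digraph, whose strong connectivity goes
back to Fenner and Frieze \cite{FF82}.

\begin{proof}[Proof of Proposition~\ref{prop:symmetric}]
\emph{The large formula.}
Take the $(k+1)\binom{n-1}{k}$ clauses of $\Psi_{n,k}$ in which the variable
$x_1$ occurs. They cross every cut, whichever part contains $x_1$. Given one
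of them, $C$, falsify its literals on the variables other than $x_1$ and
assign nothing else. Any active clause of our formula agrees with $C$ in
these $k$ literals. Having exactly one positive literal, it equals $C$. So
every clause has a witness.

\emph{The small formula.}
Put $c = (k+1)\,C(n,k+1,k)$. As in Sch\"onheim's bound \cite{Sch64}, some
point of an optimal covering lies in at most $c/n$ blocks. Deleting the
point from these blocks gives a system $\mathcal{F}$ of at most $c/n$
subsets of size $k$ of an $(n-1)$-set $W$, which covers all $(k-1)$-subsets
of $W$. Form a random formula $\rho$ by the following independent uniform
choices.
\begin{itemize}
\item For each $k$-set $B \subseteq X$, choose $y \in X \setminus B$ and
include $B \to y$.
\item For each $y \in X$, choose a bijection
$\pi_y : W \to X \setminus \{y\}$ and include $\pi_y(F) \to y$ for all
$F \in \mathcal{F}$.
\end{itemize}
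By (\ref{eq:trivial}), we have $|\rho| \le \binom{n}{k} + c \le 2c$.

Fix a cut $(A,S,T)$ and let $s = |S|$, $t = |T|$ and $m = s+t = n-k+1$. For
$x \in S$, the head chosen for $A \cup \{x\}$ lies outside $T$ with
probability $(s-1)/(m-1) \le s/m$. For $y \in T$, consider the set $R_y$ of
all $x$ such that $A \cup \{x\} \in \pi_y(\mathcal{F})$. It is a non-empty
subset of $(S \cup T) \setminus \{y\}$ and, by symmetry, a random element of
$R_y$ is uniformly distributed on $(S \cup T) \setminus \{y\}$. Hence $R_y$
is disjoint from $S$ with probability at most $(t-1)/(m-1) \le t/m$. These
$s+t$ events depend on distinct choices, so $\rho$ fails to cross the cut
with probability at most
\[
\Bigl(\frac{s}{m}\Bigr)^{s}\Bigl(\frac{t}{m}\Bigr)^{t} \le \binom{m}{s}^{-1} ,
\]
where the inequality comes from the binomial expansion of $(s/m+t/m)^m = 1$.

Take the union of two independent copies of $\rho$. Since
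$\binom{m}{s} \ge m$ for $0<s<m$ and $k \le 2m$, the expected number of cuts
it does not cross is at most
\[
\binom{n}{k-1}\sum_{s=1}^{m-1}\binom{m}{s}\binom{m}{s}^{-2}
\le \binom{n}{k-1} = \frac{k}{m}\binom{n}{k} \le 2c \;.
\]
Fix an outcome with at most $2c$ such cuts and add one crossing clause for
each of them. The resulting formula has at most $6c$ clauses and crosses
every cut. Both formulas are ucp-equivalent to $\Psi_{n,k}$ by
Lemma~\ref{lem:cuts}.
\end{proof}

\section{Conclusion and further research}
\label{sec:conclusion}

Proposition~\ref{prop:horn} and the upper bound $n^2$ from
\cite{KS20,Sav23} show that the largest ratio between the sizes of a
ucp-irredundant formula of $n$ variables and of a smallest ucp-equivalent
formula is $\Theta(n^2)$, already for definite Horn formulas. The quadratic
examples are not prime, since (d) properly contains the implicate $K$. They
are not propagation complete either, since UCP does not derive $y_r = 0$
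from $y_0 = 0$. For formulas with both properties,
Proposition~\ref{prop:symmetric} with $k = \lfloor n/2 \rfloor$ and the bound
$(k+1)\,C(n,k+1,k) = O\bigl(\binom{n}{k}\bigr)$ of \cite{Pik25,GKPW26} give
the ratio $\Omega(n)$. We do not know whether a quadratic ratio is possible
for prime formulas or for propagation complete formulas.

\begin{thebibliography}{10}

\bibitem{Sav23}
P.~Savick\'y.
On CNF formulas irredundant with respect to unit clause propagation.
arXiv:2309.01750, 2023.

\bibitem{KS20}
P.~Ku\v{c}era and P.~Savick\'y.
Bounds on the size of PC and URC formulas.
\emph{Journal of Artificial Intelligence Research}, 69:1395--1420, 2020.

\bibitem{HK93}
P.~L. Hammer and A.~Kogan.
Optimal compression of propositional Horn knowledge bases: complexity and
approximation.
\emph{Artificial Intelligence}, 64:131--145, 1993.

\bibitem{Pik25}
O.~Pikhurko.
Constructions of Tur\'an systems that are tight up to a multiplicative
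constant.
\emph{Advances in Mathematics}, 464:110148, 2025.

\bibitem{GKPW26}
J.~Gao, P.~Kuang, O.~Pikhurko, and Y.~Wang.
An improved bound on the minimum size of Tur\'an $(r+1,r)$-systems.
arXiv:2608.23967, 2026.

\bibitem{BMS12}
L.~Bordeaux and J.~Marques-Silva.
Knowledge compilation with empowerment.
In \emph{SOFSEM 2012}, LNCS 7147, pages 612--624. Springer, 2012.

\bibitem{ES74}
P.~Erd\H{o}s and J.~Spencer.
\emph{Probabilistic Methods in Combinatorics}.
Academic Press, 1974.

\bibitem{HK11}
L.~Hellerstein and D.~Kletenik.
On the gap between ess($f$) and cnf\_size($f$).
arXiv:1106.4247, 2011.

\bibitem{FF82}
T.~I. Fenner and A.~M. Frieze.
On the connectivity of random $m$-orientable graphs and digraphs.
\emph{Combinatorica}, 2:347--359, 1982.

\bibitem{Sch64}
J.~Sch\"onheim.
On coverings.
\emph{Pacific Journal of Mathematics}, 14:1405--1411, 1964.

\end{thebibliography}

\end{document}
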